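# ON THE NUMBER OF CONES IN SECOND-ORDER CONE FORMULATIONS OF POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of kernel-function interior-point methods for second-order cone optimization (SOCO) depend on the number $N$ of cones and not on their dimensions. We ask how small an exact reformulation can make $N$ when the feasible region is a convex polygon with $m$ vertices. We show that $O(\log m)$ cones of dimension at most $m$ always suffice, and that some polygons need $\Omega(\log m/\log\log m)$ cones of any dimensions. For cones of bounded dimension the worst case is $\Theta(\sqrt m)$, and $27\sqrt m$ half-lines always suffice. The last result improves Shitov's bound $O(m^{2/3})$ on the extension complexity of polygons and proves the planar case of a conjecture of Kwan, Sauermann and Zhao.

## 1. INTRODUCTION

A convex set has many conic formulations, and the complexity of an interior-point method (IPM) depends on which one is used. Choi and Lee ([3]) analyzed a large-update primal-dual IPM for SOCO with the kernel function
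$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{t^{-q}-1}-1}{q},\qquad q\ge1,$$
and obtained the iteration bound
$$O\Big(q\sqrt N(\log N)^{\frac{q+1}{q}}\log\frac N\epsilon\Big).\tag{1.1}$$
In (1.1) a cone of any dimension costs as much as one linear inequality. It is therefore natural to ask whether many linear inequalities can be exchanged, exactly, for a few large cones, and how much of the saving remains when the cones must be small. We study this in the first nontrivial case, that of polygons.

Fawzi ([4]), Saunderson ([10]) and Scheiderer ([11]) studied which sets have a SOCO formulation at all. For polygons, most work on the size of formulations concerns linear optimization (LO). Ben-Tal and Nemirovski ([1]) showed that $O(\log m)$ inequalities suffice for the regular $m$-gon. Fiorini et al. ([5]) showed that a generic $m$-gon needs $\sqrt{2m}$, and Gouveia et al. ([7]) showed that it needs matrices of order $(2m)^{1/4}$ in semidefinite optimization.

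For arbitrary polygons, the best upper bound we know of is Shitov's $O(m^{2/3})$ ([12]). Kwan et al. ([8]) obtained $24\sqrt m$ for polygons inscribed in a circle and conjectured $O(\sqrt m)$ for all polytopes of fixed dimension. Recently, Black et al. ([2]) obtained $O(\sqrt m)$ for virtual formulations of polygons, which use two LO problems, and left the conjecture open.

We now fix the terminology. Let
$$K^j=\{z\in\mathbb R^{n_j}: z_1\ge\|z_{2:n_j}\|\},\qquad K=K^1\times\cdots\times K^N,\qquad n=\sum_j n_j,$$
where $n_j=1$ gives a half-line, and consider

$$\text{SOCO}\qquad\text{Minimize } c^Tz\quad\text{subject to } Az=b,\ z\in K.$$

The interior-point condition (IPC) says that this problem and its dual are strictly feasible. A *formulation* of a convex polygon $P$ is a feasible set of SOCO together with an affine map of it onto $P$. For $1\le d\le\infty$, let $N_d(P)$ be the least $N$ in a formulation with all $n_j\le d$. Thus $N_1(P)$ is the extension complexity of $P$. Let $N_d(m)$ be the maximum of $N_d(P)$ over polygons with at most $m$ vertices.

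In this paper we prove that
$$\frac1d\sqrt{\frac m3}\le N_d(m)\le27\sqrt m\qquad(1\le d<\infty),\tag{1.2}$$
$$\Omega\Big(\frac{\log m}{\log\log m}\Big)\le N_\infty(m)\le O(\log m).\tag{1.3}$$
The vertices may have arbitrary real coordinates. The lower bound in (1.2) is the parameter count of [5, 7], and the other three bounds are our contribution. We do not close the gap of $\log\log m$ in (1.3).

For a nonnegative matrix $S$, let $N_d(S)$ be the least number of cones, of dimension at most $d$, in a factorization
$$S(x,y)=\sum_{j=1}^N\langle z_x^j,s_y^j\rangle,\qquad z^j_x,\ s^j_y\in K^j.$$
This number is subadditive in $S$. It does not increase when we pass to a submatrix, pad with zeros or scale rows positively, and it equals one for a matrix of rank one. The *slack matrix* of $P$ lists the slack of each vertex (row) in each edge inequality (column). We use the following form of the factorization theorem.

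**Lemma 1.1.** ([6, 13]) *If $S$ is the slack matrix of $P$, then $N_d(P)=N_d(S)$.*

To obtain a factorization, [6] requires the feasible set to meet the interior of $K$. This is arranged by passing to the smallest face of $K$ containing that set, which is a product of half-lines and some of the $K^j$.

## 2. SLACK FUNCTIONS AND SUBDIVISIONS

Take sequences $p_0<p_1<\cdots$ and $\sigma_0<\sigma_1<\cdots$, and let $f$ be a convex function with slope $\sigma_i$ on $[p_i,p_{i+1}]$. Let $(p(t),\sigma(t))$, $t\ge0$, be the staircase which is at $(p_i,\sigma_i)$ for $t=2i$, is at $(p_{i+1},\sigma_i)$ for $t=2i+1$, and is linear between integers. Our *slack function* is the Bregman distance
$$D(x,y)=f(p(x))-f(p(y))-\sigma(y)\big(p(x)-p(y)\big).$$
Put $\xi(x,y)=|p(x)-p(y)|$ and $\eta(x,y)=|\sigma(x)-\sigma(y)|$. Differentiation in $y$ gives
$$D(x,y)=\int_{\min(x,y)}^{\max(x,y)}\xi(x,t)\,\sigma'(t)\,dt.\tag{2.1}$$
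Hence, for $c$ between $x$ and $y$,
$$D(x,y)=D(x,c)+D(c,y)+\xi(x,c)\eta(c,y),\tag{2.2}$$
$$0\le D(x,y)\le\xi(x,y)\eta(x,y).\tag{2.3}$$
In particular, $D$ does not decrease when one argument moves away from the other. Also, $D(x,y)>0$ for integers with $|x-y|\ge3$, since the path from $x$ to $y$ then contains a horizontal step followed by a vertical one.

Let $D_M$ be the matrix of values of $D$ on $E\times E$, where $E=\{0,2,\dots,2M-2\}$.

**Proposition 2.1.** *For each polygon $P$ with $m$ vertices there is a slack function such that $N_d(P)\le N_d(D_{m-1})+3$ for all $d$.*

*Proof.* Choose coordinates in which one vertex is the origin and its edges have the inequalities $v_1\ge0$ and $v_2\ge0$. The other edges have inequalities $1-a_ev_1-b_ev_2\ge0$. For $v\in P\setminus\{0\}$, put $p=v_1/(v_1+v_2)$. The slack of $v$ in edge $e$, divided by $v_1+v_2$, is
$$\frac1{v_1+v_2}-f_e(p),\qquad f_e(p)=a_ep+b_e(1-p).$$
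Let $f=\max_ef_e$ on $[0,1]$. At the nonzero vertices, $p$ takes values $0=p_0<\dots<p_{m-2}=1$ and $1/(v_1+v_2)=f(p)$. The $f_e$ are the successive pieces of $f$. Continue the breakpoints and slopes arbitrarily. Apart from one row and two columns, the scaled slack matrix is a submatrix of $D_{m-1}$. $\square$

The next lemma is a version on the line of the coloring and rescaling that Kwan et al. ([8]) used on the circle.

**Lemma 2.2.** *Let finitely many compact intervals $I$ with disjoint interiors be given, with points $x_I\in I$. Let $\phi$ be continuous, nondecreasing, and nonconstant on each $I$. The intervals can be divided into $7$ classes so that each class has numbers $w_I>0$ and a continuous function $\gamma\ge0$ with*
$$w_I\gamma(y)\le|\phi(x_I)-\phi(y)|\quad\text{for all }y,\quad\text{with equality for }y\in I.$$

*Proof.* Measure distances by $\delta(x,y)=|\phi(x)-\phi(y)|$, and order the intervals by nonincreasing $\delta$-length $\ell_I$. On each side of an interval $J$, at most three earlier intervals are at distance less than $3\ell_J$. A greedy coloring with $7$ colors therefore puts $J$ at distance at least $3\ell_J$ from all earlier intervals of its class.

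Fix a class. We choose the $w_I$ in the same order, starting with $1$, so that
$$w_I\,\delta(x_J,y)\le w_J\,\delta(x_I,y)\qquad\text{for all }I,J\text{ and }y\in J.\tag{2.4}$$
For the next interval $J$, let $w_J$ be the maximum of $w_I\delta(x_J,y)/\delta(x_I,y)$ over earlier $I$ and $y\in J$. This is positive and gives (2.4) on $J$.

Fix a maximizing pair $I,y$, and let $y'$ lie in an earlier interval $I'$. Both $u=\delta(x_I,y)$ and $v=\delta(x_J,y')$ are at least $3\ell_J$. The induction hypothesis and the triangle inequality give
$$\frac{w_J}{w_{I'}}\delta(x_{I'},y')\le\frac{\ell_J}{u}\cdot\frac{w_I}{w_{I'}}\delta(x_{I'},y')\le\frac{\ell_J}{u}\,\delta(x_I,y')\le\frac{\ell_J}{u}(u+\ell_J+v)\le v.$$
Thus (2.4) also holds on $I'$. Finally, take $\gamma(y)=\min_I\delta(x_I,y)/w_I$. $\square$

The function $D$ is not a distance on a line. However, (2.1) allows us to treat it by using Lemma 2.2 twice, with the first application defining the distance for the second.

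**Proposition 2.3.** *Let finitely many intervals $I$ with disjoint interiors, integer endpoints and length at least $6$ be given, with integers $x_I\in I$. They can be divided into $49$ classes so that each class has numbers $w_I>0$ and a function $\gamma\ge0$ with*
$$w_I\gamma(y)\le D(x_I,y)\quad\text{for all }y,\quad\text{with equality for }y\in I.\tag{2.5}$$

*Proof.* Apply Lemma 2.2 with $\phi=p$. Fix one class, with data $w_I'$ and $\gamma_1$, and put
$$\Gamma(y)=\int_0^y\gamma_1(t)\sigma'(t)\,dt.$$
By (2.1), $w'_I|\Gamma(x_I)-\Gamma(y)|\le D(x_I,y)$, with equality for $y\in I$. Some endpoint $y$ of $I$ has $|x_I-y|\ge3$, so $\Gamma$ is nonconstant on $I$.

Now apply Lemma 2.2 to this class with $\phi=\Gamma$. If a resulting subclass has data $w''_I$ and $\gamma$, then $w_I=w'_Iw''_I$ satisfies (2.5). $\square$

For large cones we need a different tool. For $W=[l,r]$ and $x\in W$, define
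$$U_W(x)=\min\{D(x,l),D(x,r)\},\qquad V_W(x)=\min\{D(l,x),D(r,x)\},$$
$$\alpha_W(x)=\min\{\xi(x,l),\xi(x,r)\},\qquad\beta_W(x)=\min\{\eta(x,l),\eta(x,r)\}.$$
None of these decreases when $W$ is enlarged.

**Lemma 2.4.** *Every $W$ can be cut into at most $7$ pieces so that each interval $[u,v]$ contained in a piece has one of the following properties:*

(R) $D(x,u)\le U_W(x)$ *for all* $x\in[u,v]$;

(C) $D(v,x)\le V_W(x)$ *for all* $x\in[u,v]$;

(M) $\xi(u,x)\le\alpha_W(x)$ *and* $\eta(x,v)\le\beta_W(x)$ *for all* $x\in[u,v]$.

*Proof.* The properties pass to subintervals. By monotonicity, (R) follows from $D(v,u)\le D(v,r)$, and (C) from $D(v,u)\le D(l,u)$. Similarly, (M) follows from $\xi(u,v)\le\xi(v,r)$ and $\eta(u,v)\le\eta(l,u)$.

First suppose that $[a,b]\subseteq W$ satisfies
$$\xi(a,b)\le\xi(l,a),\qquad\eta(a,b)\le\eta(b,r).\tag{2.6}$$
By continuity, choose $t\in[a,b]$ with $D(t,a)=D(b,t)$. By (2.2) and (2.3),
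$$D(b,t)\le\xi(t,b)\eta(b,r)\le D(t,r),\qquad D(t,a)\le\xi(l,a)\eta(a,t)\le D(l,t).$$
So $[a,t]$ has (R) and $[t,b]$ has (C).

Now let $t_2$ bisect $W$ with respect to $\eta$. Let $t_1$ and $t_3$ bisect $[l,t_2]$ and $[t_2,r]$ with respect to $\xi$, and let $t_4$ bisect $[t_3,r]$ with respect to $\eta$. Then
$$D(t_1,l)\le\xi(t_1,t_2)\eta(t_2,r)\le D(t_1,r),\qquad D(r,t_4)\le\xi(t_2,t_3)\eta(t_3,t_4)\le D(l,t_4).$$
Hence $[l,t_1]$ has (R) and $[t_4,r]$ has (C). The piece $[t_2,t_3]$ has (M). Both $[t_1,t_2]$ and $[t_3,t_4]$ satisfy (2.6), and each gives two pieces. $\square$

Since (2.2) and (2.3) do not depend on the orientation of the line, the mirror image of Lemma 2.4 also holds.

## 3. FORMULATIONS AND THEIR COMPLEXITY ANALYSIS

We now factor $D_M$, first over half-lines and then over large cones. After proving the lower bounds, we return to (1.1).

**3.1. Upper bound for half-lines.** We follow the plan of [8], which builds on [12]: remove the diagonal blocks with matrices of rank one, and factor what remains one block of columns at a time. Proposition 2.3 makes the first step possible for every polygon.

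**Lemma 3.1.** *For integers $k\ge3$ and $L\ge1$, we have $N_1(D_{kL})\le49k+3L$.*

*Proof.* Cut $[0,2kL]$ into $L$ blocks of length $2k$. Assign to a block $[l,r]$ the $k$ points of $E$ in $[l,r)$.

For each $i=1,\dots,k$, let $x_I$ be the $i$th point of block $I$, and apply Proposition 2.3. For each class, form the matrix with entry $w_I\gamma(y)$ at $(x_I,y)$ when both $I$ and the block of $y$ belong to the class, and with zeros elsewhere. This gives at most $49k$ nonnegative matrices of rank at most one. Each row belongs to exactly one of them. Subtract them from $D_{kL}$ and call the result $R$. It suffices to factor the columns of $R$ in each block $J=[l,r]$ over three half-lines.

Let $G(x)$ be $f(p(x))$ minus the value at $p(x)$ of the affine function interpolating $f$ at $p(l)$ and $p(r)$. By convexity, $G\le0$ on $J$ and $G\ge0$ outside $(l,r)$. For $y\in J$, put
$$c_1(y)=\frac{D(r,y)}{D(r,l)},\qquad c_2(y)=\frac{D(l,y)}{D(l,r)},\qquad c_0=1-c_1-c_2.$$
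Since $\xi(x,t)$ in (2.1) is nondecreasing as $t$ moves away from $x$,
$$c_1(y)\le\frac{\eta(y,r)}{\eta(l,r)},\qquad c_2(y)\le\frac{\eta(l,y)}{\eta(l,r)}.$$
Thus $c_0\ge0$. Moreover, for all $x$,
$$D(x,y)=c_0(y)G(x)+c_1(y)D(x,l)+c_2(y)D(x,r).\tag{3.1}$$
Indeed, the difference of the two sides is affine in $p(x)$ and vanishes at $x=l$ and $x=r$.

A row assigned to $J$ vanishes in $R$ on the columns of $J$, by (2.5). Consider a row $x=x_I$ with $I\ne J$, and let $x_J$ have the same position in $J$. On the columns of $J$,
$$R(x,y)=D(x,y)-\tau D(x_J,y),$$
where $\tau=w_I/w_J$ if $I$ and $J$ are in the same class, and $\tau=0$ otherwise. By (3.1),
$$\begin{aligned}R(x,y)={}&c_0(y)\big[G(x)-\tau G(x_J)\big]+c_1(y)\big[D(x,l)-\tau D(x_J,l)\big]\\&+c_2(y)\big[D(x,r)-\tau D(x_J,r)\big].\end{aligned}$$
The brackets do not depend on $y$. The first is nonnegative by the signs of $G$, and the other two by (2.5). $\square$

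**Theorem 3.2.** *Every convex polygon $P$ with $m$ vertices satisfies $N_1(P)\le27\sqrt m$.*

*Proof.* For $m\le27^2$, use $N_1(P)\le m$. Otherwise take $k=\lceil\sqrt m/4\rceil$ and $L=\lceil4\sqrt m\rceil$, so that $kL\ge m$. Proposition 2.1 and Lemma 3.1 give
$$N_1(P)\le49k+3L+3\le24.25\sqrt m+55\le27\sqrt m.\qquad\square$$

**3.2. Upper bound for large cones.** Let $M\ge2$ and $H=\lceil\log_2M\rceil+1$. We construct nested partitions into half-open *cells*. Levels $0$ and $1$ both consist of $[0,2M)$. Each cell of level $h\ge1$ is cut at the points given by Lemma 2.4, at those given by its mirror image, and at its midpoint. It has at most $14$ children, each at most half as long. Hence a cell of level $H$ contains at most one point of $E$.

For $1\le h<H$, let $U_h(x)=U_W(x)$, where $W$ is the closure of the level-$h$ cell of $x$. Define $V_h,\alpha_h,\beta_h$ likewise. At level $H$, set all four functions to zero. At level $0$, let $U_0$ be the maximum of $D$ on $[0,2M]^2$, and take the other three functions from level $1$. Then every cell of level $g$, $1\le g<H$, has (R), (C) or (M) with respect to the functions of level $g-1$. It also has one of the mirror properties.

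The differences $\Delta U_h=U_h-U_{h+1}$, and similarly $\Delta V_h,\Delta\alpha_h,\Delta\beta_h$, are nonnegative. Put
$$F_h(x,y)=U_h(x)+V_h(y)+\alpha_h(x)\beta_h(y).$$
For $0\le h<H$, the difference $F_h-F_{h+1}$ is the sum of $\varphi(x)\chi(y)$ over the four *pairs of level $h$*,
$$(\varphi,\chi)=(\Delta U_h,1),\quad(1,\Delta V_h),\quad(\Delta\alpha_h,\beta_h),\quad(\alpha_{h+1},\Delta\beta_h).\tag{3.2}$$

We say that $(\varphi,\chi)$ *covers* a matrix with $k$ terms if the matrix equals
$$\sum_{i=1}^k\varphi_i(x)\chi_i(y),\qquad\text{where }\varphi_i\ge0,\quad\sum_i\varphi_i\le\varphi,\quad0\le\chi_i\le\chi.\tag{3.3}$$
For pairs involving $V$, we interchange the roles of rows and columns in this definition.

If $\varphi=\varphi'+\varphi''$ with nonnegative summands, a covered matrix *splits* into matrices covered by $(\varphi',\chi)$ and $(\varphi'',\chi)$, each with $k$ terms. To see this, multiply it by $\varphi'/\varphi$ and by $\varphi''/\varphi$, with $0/0=0$. The same holds for a decomposition of $\chi$.

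**Lemma 3.3.** *Let $X$ and $Y$ be distinct children of a cell of level $g$, $1\le g<H$. On $X\times Y$, the matrix $D-F_{g+1}$ is a sum of shares, one for each pair of levels $g-1$ and $g$. Each share is covered by its pair with at most $5$ terms.*

*Proof.* By symmetry, let $Y$ lie to the left of $X$. Let $u,v$ be the endpoints of their parent, and let $c$ be the left endpoint of $X$. Abbreviate
$$U=U_{g+1}(x),\quad V=V_{g+1}(y),\quad\alpha=\alpha_{g+1}(x),\quad\beta=\beta_{g+1}(y),$$
and put $\bar\xi=\xi(c,x)$ and $\bar\eta=\eta(y,c)$. By (2.2),
$$D-F_{g+1}=[D(x,c)-U]+[D(c,y)-V]+[\bar\xi\bar\eta-\alpha\beta].\tag{3.4}$$
The first two brackets are nonnegative, $\alpha\le\bar\xi$, and $\beta\le\bar\eta$. We distinguish cases by the property of $[u,v]$. Pairs not mentioned receive the share zero.

*Case* (R). Write the last bracket as $(\bar\xi-\alpha)\bar\eta+\alpha(\bar\eta-\beta)$. Then (3.4) is a sum of four nonnegative products. Their $y$-factors are at most $1$, $D(c,u)$, $\eta(u,c)$ and $\eta(u,c)$, respectively. After these constants are moved to the $x$-factors, the latter add up to
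$$D(x,c)-U+D(c,u)+\bar\xi\,\eta(u,c)=D(x,u)-U\le(\Delta U_{g-1}+\Delta U_g)(x).$$
Splitting gives the shares of $(\Delta U_{g-1},1)$ and $(\Delta U_g,1)$.

*Case* (C). Write the last bracket as $\bar\xi(\bar\eta-\beta)+(\bar\xi-\alpha)\beta$. The four $x$-factors are at most $D(v,c)$, $1$, $\xi(c,v)$ and $\xi(c,v)$. After these constants are moved to the $y$-factors, the latter add up to
$$D(v,y)-V\le(\Delta V_{g-1}+\Delta V_g)(y),$$
and we split again.

*Case* (M). By (2.3), there are $\lambda=\lambda(x)$ and $\kappa=\kappa(y)$ in $[0,1]$ with
$$D(x,c)-U=\lambda\bar\xi\,\eta(c,v),\qquad D(c,y)-V=\xi(u,c)\kappa\bar\eta.$$
With $\hat\eta=\eta(y,v)=\bar\eta+\eta(c,v)$, expression (3.4) becomes
$$\Big[\lambda(\bar\xi-\alpha)\hat\eta+(1-\lambda)(\bar\xi-\alpha)\bar\eta+\xi(u,c)\,\kappa\bar\eta\Big]+\Big[\lambda\alpha(\hat\eta-\beta)+(1-\lambda)\alpha(\bar\eta-\beta)\Big].$$
Property (M) gives $\xi(u,x)\le\alpha_{g-1}(x)$ and $\hat\eta\le\beta_{g-1}(y)$. So the first bracket is covered by $(\Delta\alpha_{g-1}+\Delta\alpha_g,\beta_{g-1})$ with three terms. Split it among
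$$(\Delta\alpha_{g-1},\beta_{g-1}),\qquad(\Delta\alpha_g,\beta_g),\qquad(\Delta\alpha_g,\Delta\beta_{g-1}).$$
The second bracket is covered by $(\alpha_{g+1},\Delta\beta_{g-1}+\Delta\beta_g)$ with two terms. Split it between $(\alpha_{g+1},\Delta\beta_g)$ and $(\alpha_{g+1},\Delta\beta_{g-1})$. The sum of the two parts involving $\Delta\beta_{g-1}$ is covered by $(\alpha_g,\Delta\beta_{g-1})$ with five terms. $\square$

**Theorem 3.4.** *Every convex polygon with $m$ vertices has a formulation with $O(\log m)$ cones, each of dimension at most $m$. The implied constant is absolute.*

*Proof.* Let $M=m-1$. For distinct $x,y\in E$, let $g(x,y)$ be the last level at which they share a cell. For each pair $(\varphi,\chi)$ of level $h$, define a matrix on $E\times E$ by
$$Z(x,y)=\begin{cases}\varphi(x)\chi(y)&\text{if }g(x,y)<h,\\\text{the share of this pair in Lemma 3.3}&\text{if }g(x,y)\in\{h,h+1\},\\0&\text{if }g(x,y)>h+1\text{ or }x=y.\end{cases}$$
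At an entry with $g(x,y)=g$, the first case contributes $F_{g+1}$ in total, by (3.2), and the second contributes $D-F_{g+1}$. Hence these $4H$ matrices add up to $D_M$. We factor each with a bounded number of cones.

Label each point by the position of its level-$(h+2)$ cell within its level-$h$ cell. There are at most $196$ labels. Restrict $Z$ to one row label and one column label.

Within a cell of level $h$, the remaining rows lie in a single cell of level $h+2$, and so do the columns. This block of $Z$ is therefore zero or part of a single share, and it has the form (3.3) with $k=5$. This defines $\varphi_i$ and $\chi_i$ cell by cell. Put $\varphi_0=\varphi-\sum_{i=1}^5\varphi_i$ and $\chi_0=0$.

Choose orthonormal vectors $\mathbf e_W$ for the level-$h$ cells meeting $E$, and let $W(x)$ be the cell of $x$. For $i=0,\dots,5$, the vectors
$$z_x^i=\varphi_i(x)\big(1,\ \mathbf e_{W(x)}\big),\qquad s_y^i=\big(\chi(y),\ (\chi_i(y)-\chi(y))\,\mathbf e_{W(y)}\big)$$
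lie in a second-order cone of dimension at most $M+1$. The sum $\sum_i\langle z^i_x,s^i_y\rangle$ equals $\varphi(x)\chi(y)$ if $W(x)\ne W(y)$, and $\sum_i\varphi_i(x)\chi_i(y)$ otherwise. This is the restricted matrix. For $(1,\Delta V_h)$, transpose the construction.

Thus $D_M$ factors over at most $24\cdot196^2H$ cones, and Proposition 2.1 completes the proof. $\square$

**3.3. Lower bounds.** For cones of bounded dimension we count parameters, as in [5, 7].

**Proposition 3.5.** *For $m\ge3$ and finite $d$, we have $N_d(m)\ge\sqrt{m/3}\,/d$.*

*Proof.* Take a polygon whose $2m$ vertex coordinates are algebraically independent. After dependent equations are deleted, a formulation is described by at most $(n+1)(n+2)\le6n^2$ real numbers. The vertices form a finite set definable from these numbers. By the Tarski–Seidenberg theorem, their coordinates are algebraic over the field which the numbers generate. Hence $2m\le6n^2\le6(Nd)^2$. $\square$

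This gives nothing for $d=\infty$. There we use a form of Ptolemy's inequality.

**Lemma 3.6.** *Let $T_{ij}=\langle z_i,s_j\rangle$, $1\le i,j\le4$, with all vectors in one second-order cone. If $T_{22}=T_{33}=0$ and $T_{12},T_{23},T_{34}>0$, then*
$$T_{12}T_{23}T_{34}\le2T_{32}\,(T_{14}T_{23}+T_{13}T_{24}).$$

*Proof.* Let $Q=\operatorname{diag}(1,-1,\dots,-1)$ and $[a,b]=a^TQb$. For $i=2,3$, the vectors $z_i$ and $s_i$ are nonzero and orthogonal. Hence $[z_i,z_i]=0$ and $Qs_i=t_iz_i$ with $t_i>0$. With $\omega=[z_2,z_3]$, we have $T_{23}=t_3\omega$ and $T_{32}=t_2\omega$, so $\omega>0$.

Every $a$ in the cone can be written as
$$a=\omega^{-1}\big([a,z_3]z_2+[a,z_2]z_3\big)+a^\perp,$$
where $a^\perp$ is $Q$-orthogonal to $z_2$ and $z_3$. The form is negative definite on this complement, and $-[a^\perp,a^\perp]\le2[a,z_2][a,z_3]/\omega$. For $a,b$ in the cone, the Cauchy–Schwarz inequality therefore gives
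$$\omega[a,b]\ge\Big(\sqrt{[a,z_2][b,z_3]}-\sqrt{[a,z_3][b,z_2]}\Big)^2.$$
Consequently $[a,z_2][b,z_3]\le2\omega[a,b]+2[a,z_3][b,z_2]$. Take $a=z_1$ and $b=Qs_4$, and multiply by $t_2T_{23}$. $\square$

**Theorem 3.7.** *For every integer $H\ge1$ there is a polygon $P$ with $2^H+1$ vertices such that*
$$N_\infty(P)\ge\frac{H}{2\log_2(H+1)}.$$

*Proof.* Let $M=2^H$ and $\Lambda=5M^9$. Let $\nu(a)$ be one plus the exponent of $2$ in the integer $a\ge1$, and choose
$$p_a-p_{a-1}=\sigma_a-\sigma_{a-1}=\Lambda^{\nu(a)}.$$
Let $P$ have the vertices $(p_a,f(p_a))$, $0\le a\le M$. Its slack matrix contains $S_{ij}=D(2i,2j)$, $0\le i,j<M$. For $i<j$, (2.1) gives
$$S_{ij}=\sum_{i<a\le b\le j}\Lambda^{\nu(a)+\nu(b)},\qquad S_{ji}=\sum_{i<b<a\le j}\Lambda^{\nu(a)+\nu(b)}.$$
The *height* $h_{ij}=\max_{i<a\le j}\nu(a)\in\{1,\dots,H\}$ is attained at only one $a$. Therefore
$$\Lambda^{2h_{ij}}\le S_{ij}\le M^2\Lambda^{2h_{ij}},\qquad S_{ji}\le M^2\Lambda^{2h_{ij}-1}.\tag{3.5}$$

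Take a factorization of $S$ with $N=N_\infty(S)\le M$ cones. The contribution $T$ of one cone satisfies $0\le T\le S$, so its diagonal is zero. For this cone, draw an arc $i\to j$ if $i<j$ and $T_{ij}\ge\Lambda^{2h_{ij}}/M$. Every pair $i<j$ is an arc for some cone.

We claim that no cone has a path of three arcs whose first and last heights are both at least the middle height. Otherwise, name its vertices $1,2,3,4$. Then
$$h_{13}=h_{12},\qquad h_{24}=h_{34},\qquad h_{14}+h_{23}\le h_{12}+h_{34}.$$
With $\Sigma=h_{12}+h_{23}+h_{34}$, Lemma 3.6 and (3.5) give $M^{-3}\Lambda^{2\Sigma}\le4M^6\Lambda^{2\Sigma-1}$. This contradicts the choice of $\Lambda$.

For each cone, label a vertex by the largest height of an incoming arc and the largest height of an outgoing arc, using $0$ if there is none. Suppose the ends of an arc $i\to j$ had the same label. Then $i$ would have an incoming arc and $j$ an outgoing arc, both of height at least $h_{ij}$, contrary to the claim. So the $N$ labels together distinguish all $M$ vertices, and $2^H\le(H+1)^{2N}$. $\square$

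Theorem 3.2 and Proposition 3.5 prove (1.2). Theorems 3.4 and 3.7, with $H=\lfloor\log_2(m-1)\rfloor$, prove (1.3).

**3.4. Iteration bound.** It remains to check that the formulations are admissible for an IPM.

**Lemma 3.8.** *A formulation of $P$ with $N_d(P)$ cones of dimension at most $d$ can be chosen so that its feasible set is bounded and meets the interior of $K$.*

*Proof.* Take a smallest factorization $\ell_e(v_i)=\langle z_i,s_e\rangle$, where $v_i$ are the vertices and $\ell_e\ge0$ the edge inequalities. If $\sum_iz_i^j$ or $\sum_es_e^j$ is not interior to $K^j$, its summands lie on one ray. The $j$th cone then contributes a matrix of rank one, and we replace it by a half-line. So we may assume that $\sum_iz_i$ and $\sum_es_e$ are interior to $K$.

Consider the $z\in K$ for which some $v\in\mathbb R^2$ satisfies $\langle z,s_e\rangle=\ell_e(v)$ for all $e$. Here $v$ is unique, depends affinely on $z$, and lies in $P$. This set contains every $z_i$, so it maps onto $P$ and meets the interior of $K$. It is bounded because $\langle z,\sum_es_e\rangle$ is bounded on it. $\square$

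**Theorem 3.9.** *Consider the LO problem*
$$\text{Minimize }\sum_{i=1}^kc_i^Tv_i\quad\text{subject to }\sum_{i=1}^kA_iv_i=b,\quad v_i\in P_i,$$
*where each $P_i$ is a convex polygon with at most $m$ vertices. Suppose some feasible point has every $v_i$ interior to $P_i$. Then the problem has an exact SOCO reformulation satisfying the IPC with $N=O(k\log m)$, and one with $N=n\le27k\sqrt m$.*

*For either reformulation, run the algorithm of [3] with a constant update parameter and a threshold $\tau=O(N)$, from a strictly feasible point whose proximity for $\mu=1$ is at most $\tau$. Its number of iterations is bounded by (1.1) with this $N$.*

*Proof.* Replace each $P_i$ by the formulation of Lemma 3.8, with $d=m$ or $d=1$, and delete dependent equations. Theorems 3.4 and 3.2 bound $N$.

An affine map carries the relative interior of a convex set onto that of its image, so the primal problem is strictly feasible. Its feasible set is bounded, so $\ker A\cap K=\{0\}$. Hence the range of $A^T$ meets the interior of $K$, and the dual is strictly feasible. The bound (1.1) of [3] now applies. $\square$

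The direct formulation has up to $km$ half-lines. With the first reformulation, the same algorithm has the iteration bound
$$O\Big(q\sqrt{k\log m}\,\big(\log(k\log m)\big)^{\frac{q+1}{q}}\log\frac{k\log m}{\epsilon}\Big).$$
Lee and Sidford ([9]) obtain a polylogarithmic dependence on the number of inequalities for general LO by changing the method, whereas here only the formulation changes. Our bound counts iterations only, and the constant in Theorem 3.4 is large, so we make no claim about running time.

## REFERENCES

[1] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001), 193–205.

[2] A. E. Black, C. Hertrich, S. Kober and G. Loho, Two linear programs are better than one, arXiv:2610.15909.

[3] B. K. Choi and G. M. Lee, On complexity analysis of the primal-dual interior-point method for second-order cone optimization problem, *J. Korean Soc. Ind. Appl. Math.* 14 (2010).

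[4] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, arXiv:1610.04901.

[5] S. Fiorini, T. Rothvoß and H. R. Tiwary, Extended formulations for polygons, *Discrete Comput. Geom.* 48 (2012), 658–668.

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013), 248–264.

[7] J. Gouveia, R. Z. Robinson and R. R. Thomas, Worst-case results for positive semidefinite rank, arXiv:1305.4600.

[8] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

[9] Y. T. Lee and A. Sidford, Path finding methods for linear programming, *Proc. 55th IEEE FOCS* (2014), 424–433.

[10] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, arXiv:1902.06401.

[11] C. Scheiderer, Second-order cone representation for convex subsets of the plane, arXiv:2004.04196.

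[12] Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728.

[13] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991), 441–466.
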